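\documentclass[10pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\Law}{\mathcal{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Wasserstein conditional independence testing: an elementary proof]
{Wasserstein Conditional Independence Testing via the Law of Large Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of Warren's theorem on the Type I and Type II
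errors of the binned $p$-Wasserstein test of conditional independence. The
argument rests on the triangle inequality and the law of large numbers for
real random variables. It uses no optimal plans, measurable selection, weak
compactness or duality. Both error bounds are obtained with their original
constants, for every $p\in[1,\infty)$. One intermediate inequality in the
original statement has an extra $\varepsilon$ and is false as printed. We
prove the corrected inequality and show that the correction is the least
possible.
\end{abstract}

\maketitle

Let $X$, $Y$ and $Z$ be random vectors in $\R^{d_X}$, $\R^{d_Y}$ and
$\R^{d_Z}$, and write $\Law$ for their laws and conditional laws. The
hypothesis $X\perp\!\!\!\perp Y\mid Z$ says that
$\Law_{(X,Y)|Z=z}=\Law_{X|Z=z}\otimes\Law_{Y|Z=z}$ for almost every $z$. Shah
and Peters \cite{SP20} showed that, for continuous $Z$, a test which is valid
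under every such null has no power beyond its level. Positive results
therefore need regularity in $z$, such as the total variation smoothness used
by Neykov, Balakrishnan and Wasserman \cite{NBW21}.

Warren \cite{War21} assumes that the conditional laws are Lipschitz in $z$ for
the Wasserstein distance $W_p$. His test cuts the support of $Z$ into small
bins and runs a two-sample test in each. His main theorem, the ``metatheorem''
of \cite[Section 2]{War21}, turns error bounds for the individual bins into
error bounds for the whole test. The difficulty lies in one step: a mixture of
measures, each within distance $r$ of a measure $\nu$, must be shown to lie
within distance $r$ of $\nu$. For a finite mixture one averages transport
plans. A bin, however, usually carries a continuum of conditional laws, and to
average that many plans one must choose them measurably. Warren does this
using the existence, compactness and stability of optimal plans, together with
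the Arsenin--Kunugui uniformization theorem.

Our strategy is to sample $n$ components of the mixture before choosing any
plans. Only $n$ plans then have to be averaged, so no question of measurable
choice arises. After the underlying space is rounded to a finite set, the
passage $n\to\infty$ is the law of large numbers for finitely many real random
variables.

Section \ref{sec:setup} fixes notation and describes the test. Section
\ref{sec:binning} contains the proof, followed by an example which explains
why one display of the original theorem has to be corrected. Section
\ref{sec:discussion} compares the argument with the known ones.

As for related work, the mixture inequality itself is classical
\cite[Theorem 4.8]{Vil09}, and our contribution concerns only its proof and
the resulting proof of Warren's theorem. Approximating a mixture by an average
of sampled components is Maurey's empirical method \cite{Pis81}. The use of
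the scalar law of large numbers is modeled on the proof that empirical
measures converge \cite{Var58}, and rounding is the usual way to approximate a
measure in $W_p$ by finitely supported ones \cite[Chapter 6]{Vil09}. The
reduction to a binning estimate, the use of product plans, and the final
aggregation over bins follow \cite{War21}. Neykov, Wasserman, Kim and
Balakrishnan \cite{NWKB23} use a related binning estimate, their Lemma 2.4, to
obtain nearly minimax rates for a different statistic. Boeken et al.\
\cite{BSGM26} study testability under equicontinuity assumptions.

\section{The Wasserstein distance and the binned test}\label{sec:setup}

Fix $p\in[1,\infty)$, and let $|\cdot|$ be the Euclidean norm. On the set
$\mathcal{P}_p(\R^d)$ of Borel probability measures with finite $p$th moment,
put
\[
W_p(\mu,\nu):=\inf_{\gamma}\left(\int|u-v|^p\,d\gamma(u,v)\right)^{1/p},
\]
where $\gamma$ runs over the \emph{plans}, or couplings, with marginals $\mu$
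and $\nu$. The only fact that we quote from optimal transport is that $W_p$ is
a metric; see \cite{CD08} for an elementary proof. Two inequalities follow
directly from the definition:
\begin{align}
W_p^p\Big(\frac1n\sum_{i=1}^n\mu_i,\ \nu\Big)
 &\le\frac1n\sum_{i=1}^nW_p^p(\mu_i,\nu),\label{eq:average}\\
W_p(\mu\otimes\nu,\ \mu'\otimes\nu')
 &\le W_p(\mu,\mu')+W_p(\nu,\nu').\label{eq:product}
\end{align}
For \eqref{eq:average}, average any $n$ plans for the pairs on the right. For
\eqref{eq:product}, take the product of any two plans for the pairs on the
right, and use $|(x,y)|\le|x|+|y|$ and Minkowski's inequality. In both cases,
finish by taking the infimum over the chosen plans.

Our setting is that of \cite[Section 2]{War21}. The set $S:=\supp\Law_Z$ is
compact, while $X$ and $Y$ may be unbounded. We fix regular conditional
distributions, and assume that
\[
z\mapsto\Law_{(X,Y)|Z=z},\qquad z\mapsto\Law_{X|Z=z},\qquad
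z\mapsto\Law_{Y|Z=z}
\]
are Lipschitz maps from $S$ to $(\mathcal{P}_p,W_p)$, with constants $L_{XY}$,
$L_X$ and $L_Y$ respectively. The \emph{bins} $V_1,\dots,V_J$ form a Borel
partition of $S$. Each has positive $\Law_Z$-measure, so that conditioning on
it makes sense. Dependence at a point and dependence in a bin are measured by
\begin{align*}
D(z)&:=W_p\big(\Law_{(X,Y)|Z=z},\ \Law_{X|Z=z}\otimes\Law_{Y|Z=z}\big),\\
D_j&:=W_p\big(\Law_{(X,Y)|Z\in V_j},\
       \Law_{X|Z\in V_j}\otimes\Law_{Y|Z\in V_j}\big).
\end{align*}

\begin{defn}[Warren's test]
Let $T_j$ be the plug-in estimator of $D_j$, computed from $n_j$ draws from
each of the two measures that define $D_j$. Different bins use independent
samples. Given $\varepsilon>0$, the test rejects conditional independence if
$T_j\ge\varepsilon$ for some $j$.
\end{defn}

\begin{rem*}
If the samples come from sorting i.i.d.\ triples $(X_i,Y_i,Z_i)$ into bins,
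then probabilities below are conditional on the bin labels, which fixes the
$n_j$. The conditioning event has the product form
$\bigcap_i\{Z_i\in V_{j_i}\}$. Hence the pairs $(X_i,Y_i)$ remain independent,
with laws $\Law_{(X,Y)|Z\in V_{j_i}}$, and $T_1,\dots,T_J$ are independent as
required.
\end{rem*}

\section{Error control via sampling}\label{sec:binning}

We begin with the statement about mixtures.

\begin{lem}\label{lem:mixture}
Let $(V,\lambda)$ be a probability space, let $(\mu_z)_{z\in V}$ be a
probability kernel with values in $\mathcal{P}_p(\R^d)$, and put
$\mu:=\int_V\mu_z\,d\lambda(z)$. If $\nu\in\mathcal{P}_p(\R^d)$ and
$W_p(\mu_z,\nu)\le r<\infty$ for all $z\in V$, then
$\mu\in\mathcal{P}_p(\R^d)$ and $W_p(\mu,\nu)\le r$.
\end{lem}

\begin{proof}
By Minkowski's inequality,
$(\int|u|^pd\mu_z)^{1/p}\le r+(\int|u|^pd\nu)^{1/p}$ for all $z$, so
$\mu\in\mathcal{P}_p(\R^d)$. Let $q:\R^d\to\R^d$ be any Borel map with finite
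range $A$. For $\rho\in\mathcal{P}_p(\R^d)$, moving each point $u$ to $q(u)$
shows that the pushforward $q_\#\rho$ satisfies
\[
W_p(\rho,q_\#\rho)\le e(\rho):=\Big(\int|u-q(u)|^p\,d\rho(u)\Big)^{1/p}.
\]

Draw $z_1,z_2,\dots$ independently from $\lambda$, and put
$\bar\mu_n:=\frac1n\sum_{i=1}^n\mu_{z_i}$. For every outcome,
\eqref{eq:average} gives $W_p(\bar\mu_n,\nu)\le r$, and so
\begin{equation}\label{eq:chain}
W_p(\mu,\nu)\le e(\mu)+W_p(q_\#\mu,q_\#\bar\mu_n)+e(\bar\mu_n)+r.
\end{equation}
Apply the strong law of large numbers to the integrable functions
$z\mapsto e(\mu_z)^p$ and $z\mapsto\mu_z(q=a)$, $a\in A$. Almost surely,
$e(\bar\mu_n)\to e(\mu)$ and $\bar\mu_n(q=a)\to\mu(q=a)$ for all $a\in A$. Fix
one such outcome. Leaving the common mass in place and moving the rest
arbitrarily within $A$ gives
\[
W_p^p(q_\#\mu,q_\#\bar\mu_n)
\le(\diam A)^p\sum_{a\in A}\big|\mu(q=a)-\bar\mu_n(q=a)\big|\longrightarrow0.
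\]
Thus \eqref{eq:chain} yields $W_p(\mu,\nu)\le r+2e(\mu)$. Since simple
functions are dense in $L^p(\mu;\R^d)$, we can choose $q$ to make $e(\mu)$
arbitrarily small.
\end{proof}

\begin{cor}\label{cor:binning}
For every $j$ and every $z\in V_j$,
\[
|D_j-D(z)|\le(L_{XY}+L_X+L_Y)\diam V_j.
\]
\end{cor}

\begin{proof}
Let $U$ be any of $(X,Y)$, $X$, $Y$, and let $L_U$ be the corresponding
Lipschitz constant. The measure $\Law_{U|Z\in V_j}$ is the mixture of the
measures $\Law_{U|Z=z'}$, $z'\in V_j$, under $\lambda=\Law_{Z|Z\in V_j}$. Each
of these lies within $L_U\diam V_j$ of $\Law_{U|Z=z}$, so Lemma
\ref{lem:mixture} gives
\[
W_p(\Law_{U|Z\in V_j},\Law_{U|Z=z})\le L_U\diam V_j.
\]
The joint laws in $D_j$ and $D(z)$ are therefore within $L_{XY}\diam V_j$ of
each other. By \eqref{eq:product}, the product laws are within
$(L_X+L_Y)\diam V_j$ of each other. The triangle inequality finishes the
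proof.
\end{proof}

The bins in \cite{War21} are required to satisfy
\begin{equation}\label{eq:warren}
\diam V_j\le
\frac{\varepsilon}{4\max\big\{L_{XY},\,(2^{p-1}(L_X^p+L_Y^p))^{1/p}\big\}}.
\end{equation}
Because $(L_X+L_Y)^p\le2^{p-1}(L_X^p+L_Y^p)$, this implies
\begin{equation}\label{eq:bins}
(L_{XY}+L_X+L_Y)\diam V_j\le\frac{\varepsilon}{2},
\end{equation}
which is all that we need. We can now prove Warren's theorem.

\begin{thm}\label{thm:main}
In the setting of Section \ref{sec:setup}, let $\varepsilon>0$ and suppose
that every bin satisfies \eqref{eq:warren}, or merely \eqref{eq:bins}.
\begin{enumerate}
\item (Type I error) If, for a given $j$,
\begin{equation}\label{eq:hypI}
\PP\Big(T_j\ge D_j+\frac\varepsilon2\Big)\le p_j(n_j),
\end{equation}
then
\begin{equation}\label{eq:pointI}
\PP\big(T_j\ge D(z)+\varepsilon\big)\le p_j(n_j)
\qquad\text{for all }z\in V_j.
\end{equation}
If \eqref{eq:hypI} holds for every $j$, then under the null hypothesis that
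$D(z)=0$ for all $z\in S$,
\[
\PP\big(T_j\ge\varepsilon\text{ for some }j\big)\le\sum_{j=1}^Jp_j(n_j).
\]

\item (Type II error) If, for a given $j$ and $\delta_j>0$,
\begin{equation}\label{eq:hypII}
\PP\Big(T_j<D_j-\delta_j+\frac\varepsilon2\Big)
\le\alpha_j\Big(\delta_j-\frac\varepsilon2,n_j\Big),
\end{equation}
then
\begin{equation}\label{eq:pointII}
\PP\big(T_j<D(z)-\delta_j\big)
\le\alpha_j\Big(\delta_j-\frac\varepsilon2,n_j\Big)
\qquad\text{for all }z\in V_j.
\end{equation}
If \eqref{eq:hypII} holds for every $j$, then under the alternative that each
$V_j$ contains a point $z_j$ with $D(z_j)\ge\delta_j+\varepsilon$,
\[
\PP\big(T_j<\varepsilon\text{ for all }j\big)
\le\prod_{j=1}^J\alpha_j\Big(\delta_j-\frac\varepsilon2,n_j\Big).
\]
\end{enumerate}
\end{thm}

\begin{proof}
By Corollary \ref{cor:binning} and \eqref{eq:bins}, we have
$|D_j-D(z)|\le\varepsilon/2$ for all $z\in V_j$.

(1) Since $D(z)+\varepsilon\ge D_j+\varepsilon/2$, the event in
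\eqref{eq:pointI} is contained in the event in \eqref{eq:hypI}. Under the
null, \eqref{eq:pointI} reads $\PP(T_j\ge\varepsilon)\le p_j(n_j)$, and we
take a union bound.

(2) Since $D(z)\le D_j+\varepsilon/2$, the event in \eqref{eq:pointII} is
contained in the event in \eqref{eq:hypII}. Under the alternative,
$\varepsilon\le D(z_j)-\delta_j$, so \eqref{eq:pointII} gives
$\PP(T_j<\varepsilon)\le\alpha_j(\delta_j-\varepsilon/2,n_j)$. These bounds
multiply because the $T_j$ are independent.
\end{proof}

\begin{rem*}
The conclusions above are those of \cite{War21}, with one exception. There,
the event in \eqref{eq:pointII} is printed as
$\{T_j<D(z)-\delta_j+\varepsilon\}$. That version is not used in the
derivation of the Type II bound, and it is false for every $p$. Indeed, take
$X=Y=0$ and $\delta_j=3\varepsilon/4$, so that $T_j=D_j=D(z)=0$. Then
\eqref{eq:hypII} holds with $\alpha_j=0$, while the printed event has
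probability one.
\end{rem*}

In fact, no positive fraction of the extra $\varepsilon$ can be kept in the
theorem, even under \eqref{eq:warren}.

\begin{example}
Let $c>0$, $0<\theta<\min\{c,1\}$ and $p=1$. Let $Y$ and $Z$ be independent
Bernoulli$(\theta)$ variables, and put $X=YZ$. We may take $L_{XY}=L_X=\theta$
and $L_Y=0$, so the single bin $V_1=\{0,1\}$ satisfies \eqref{eq:warren} with
$\varepsilon=4\theta$.

A law on $\{0,1\}^2$ with covariance $\kappa\ge0$ exceeds the product of its
marginals by $\kappa$ at each of $(0,0)$ and $(1,1)$, and falls short by
$\kappa$ at each of the other two corners. The $W_1$ distance between the two
is $2\kappa$: at least this much mass must travel distance at least one, and
moving it along two edges suffices. Hence
\[
D(1)=2\theta(1-\theta),\qquad D_1=2\theta^2(1-\theta),\qquad
D(1)-D_1=(1-\theta)^2\frac\varepsilon2.
\]
Take $\delta_1=D_1+\varepsilon/2$. The event in \eqref{eq:hypII} is then
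$\{T_1<0\}$, so \eqref{eq:hypII} holds with right side zero. On the other
hand,
\[
D(1)-\delta_1+c\varepsilon=\Big(c-\theta+\frac{\theta^2}{2}\Big)\varepsilon>0.
\]
For any $n_1$, all sampled points equal $(0,0)$ with positive probability, and
then $T_1=0$. Thus $\PP(T_1<D(1)-\delta_1+c\varepsilon)>0$, and
\eqref{eq:pointII} fails if its threshold is raised by $c\varepsilon$.
\end{example}

\section{Discussion}\label{sec:discussion}

We close by comparing the proof of Lemma \ref{lem:mixture} with the two
standard routes to it.

\begin{enumerate}
\item \emph{Measurable selection.} The argument of \cite[Appendix A]{War21}
constructs a Borel family of optimal plans in order to prove
\[
W_p^p(\mu,\nu)\le\int_VW_p^p(\mu_z,\nu)\,d\lambda(z)
\]
on a Polish metric space. Theorem \ref{thm:main} does not need this
generality, but sampling gives it too. Suppose that the integrand is
measurable and the integral finite, so that $\mu\in\mathcal{P}_p$. In
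\eqref{eq:chain}, replace $r$ by
$(\frac1n\sum_iW_p^p(\mu_{z_i},\nu))^{1/p}$, and apply the law of large
numbers to this average as well. For $q$, take the nearest of the first $m$
points of a dense sequence, breaking ties by index. Then $e(\mu)\to0$ as
$m\to\infty$ by dominated convergence.

\item \emph{Duality.} Kantorovich duality \cite[Theorem 5.10]{Vil09} writes
$W_p^p(\mu,\nu)$ as the supremum of $\int f\,d\mu+\int g\,d\nu$ over bounded
continuous $f,g$ with $f(u)+g(v)\le|u-v|^p$. It is well known that the mixture
inequality follows at once, since each of these expressions commutes with
mixing in $\mu$. The work then lies in the duality theorem, here for an
unbounded cost on a noncompact space. Its usual proofs combine weak
compactness with either infinite-dimensional separation or cyclical
monotonicity. The proof of Lemma \ref{lem:mixture} needs none of these. Apart
from the triangle inequality, which all three routes use in Corollary
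\ref{cor:binning}, each of its transport estimates comes straight from the
definition of $W_p$.
\end{enumerate}

\end{document}
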